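# Optimal Exponential Rates of Non-Coherent Over-the-Air Average Consensus on Known Graphs with Bounded Link Gains: Extremal Bounds and Hardness of Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-coherent over-the-air aggregation lets agents average their states without knowing the fading coefficients. This paper asks how fast any protocol can converge on such a channel. We consider a large number $N$ of half-duplex, peak-limited agents on an arbitrary connected graph, with independent Rayleigh fading in every slot. The graph and the mean link gains are known, and the gains lie in a fixed range. Let $\Delta$ be the smallest maximum degree of a spanning tree. Up to powers of $\ln N$, the optimal exponential decay rate of the mean square error lies between $1/\sqrt{N\Delta}$ and $1/\Delta$, and both ends are attained. The rate can therefore be approximated in polynomial time within a factor $N^{1/2+o(1)}$. We prove that a factor $N^{1/2-\delta}$ is NP-hard for every $\delta>0$, even on graphs whose Laplacian spectrum is almost that of the complete graph. Finally, removing at most $g\le N/2-1$ links per agent from the complete graph can multiply the rate by $1+g/\sqrt N$ and by no more, again up to powers of $\ln N$.

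## I. Introduction

Average consensus asks a group of agents to agree on the mean of their initial states. On a wireless medium, much of its cost comes from keeping transmissions apart. Over-the-air aggregation lets the agents transmit together, and its non-coherent form needs only the received energy.

Yang, Chen, Huang, Dey, and Shi [1] proposed such a protocol for half-duplex agents under Rayleigh fading and noise. They showed that on a connected graph the states converge to a common random variable whose mean is the true average, and they extended the analysis to link and node failures. The variance of the limit is bounded but is not driven to zero. The speed in their analysis is governed by the second Laplacian eigenvalue.

Other works reach the exact average. Michelusi [2] obtained mean square error $O(T^{-1/2})$ after $T$ iterations for strongly convex optimization, which includes averaging. Deng, Chen, and Larsson [3] proved mean square convergence with diminishing stepsizes and accelerated it by shaping the spectrum of the mixing matrix. Charalambous, Chen, and Hadjicostis [4] treated reciprocal channels with negligible noise.

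Digital methods converge exponentially, but they pay for interference. Serving the links of a spanning tree one at a time gives a rate of about $1/N$. Giridhar and Kumar [5] showed that this order is optimal for the mean in a single-hop collision network, and that multi-hop networks can be much faster. Vanka, Haenggi, and Gupta [6] found that a longer communication range can slow down scheduled linear consensus. Nokleby et al. [7] used cooperative transmission for averaging in random geometric networks. These works do not determine what the best protocol can do on the channel of [1] with a general topology.

This paper studies the optimal exponential rate $R$ over all protocols. The topology and the mean gains are known, the gains lie in a fixed range, and $N$ is large. The contributions are as follows.

1) We construct a protocol with rate $\tilde\Omega(1/\sqrt{N\Delta})$ on every connected graph, where $\Delta$ is the smallest maximum degree of a spanning tree. It needs no spectral gap. For example, every graph with a Hamiltonian path has rate $\tilde\Omega(N^{-1/2})$, whatever interference its other edges cause.

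2) We prove two lower bounds on the error of all protocols. The first gives $R=\tilde O(1/\Delta)$, which trees attain. The second shows that complete and complete bipartite graphs have $R=\tilde\Theta(1/\sqrt{N\Delta})$.

3) We determine the exponent with which $R$ can be approximated. A factor $\tilde O(\sqrt N)$ is possible in polynomial time, and a factor $N^{1/2-\delta}$ is NP-hard. Unless P = NP, no efficiently computable graph parameter can describe $R$ in the way that the Laplacian eigenvalue describes linear consensus.

4) We find, up to logarithmic factors, the largest speedup that $g\le N/2-1$ known link failures per agent can give a complete network.

Several ingredients are borrowed. Adding codewords of a common linear code goes back to [8], [9], and conditional mutual information bounds for network computation appear in [10]. Our analog recursion combines the rescaling of residuals [11] with unbiased ternary quantization [12]. Pooling the weak observations of many listeners is also the idea behind noisy rumor spreading [13]. The degree regularization is of the type used in [14], and the graph product in the hardness proof comes from [15].

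Section II describes the system and the protocol. Section III states the bounds and the hardness result. Section IV treats link failures, and Section V concludes. The proofs are in the appendices.

*Notations:* We write $i\sim j$ for adjacent agents and put $\ell\triangleq\lceil\log_2N\rceil$. Positive constants $c,C$, the constants in $O(\cdot)$, and the meaning of "large $N$" depend only on the parameter $\gamma$ of Assumption 1. A tilde hides a fixed power of $\ln N$. An event is *negligible* if its probability is at most $Ce^{-c\ell^2}$. A union of $N^{O(1)}$ negligible events is negligible.

## II. System Description

### A. Multi-agent Systems

The network is a connected undirected graph $\mathcal G=(\mathcal V,\mathcal E)$ with $N$ agents. Agent $i$ holds $x_i\in[0,1]$, and every agent wants $\bar x\triangleq\frac1N\sum_ix_i$.

**Definition 1** (Tree degree). $\Delta$ is the minimum, over all spanning trees of $\mathcal G$, of the maximum degree of the tree.

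### B. Noisy and Non-coherent Over-the-air Aggregation

In each slot $t$, agent $j$ either listens or sends a symbol $s_j(t)\in\mathbb C$ of power $P_j(t)=|s_j(t)|^2\le1$. A listener has power zero and receives

$$y_i(t)=\sum_{j\sim i}h_{ij}(t)s_j(t)+n_i(t).$$

The variables $h_{ij}(t)\sim\mathcal{CN}(0,\Lambda_{ij})$ and $n_i(t)\sim\mathcal{CN}(0,1)$ are mutually independent and unknown to the agents. This is the channel of [1] with normalized noise and a peak power limit. One time step of [1] is two slots.

**Assumption 1.** There is a fixed $\gamma\ge1$ such that $1/\gamma\le\Lambda_{ij}\le\gamma$ whenever $i\sim j$, and $N$ is large.

Equality of $\Lambda_{ij}$ and $\Lambda_{ji}$ is not required. Given the transmitted symbols, the outputs are independent complex Gaussians. We may therefore write

$$y_i(t)=\sqrt{S_i(t)E_i(t)}\,e^{\mathrm i\phi_i(t)},\qquad S_i(t)\triangleq1+\sum_{j\sim i}\Lambda_{ij}P_j(t),\tag{1}$$

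where the $E_i(t)$ are unit-mean exponential variables, the $\phi_i(t)$ are uniform phases, and all are independent.

In a *protocol*, the actions of agent $i$ and its final estimate $\hat x_i$ are arbitrary measurable functions of $x_i$, its past receptions, and its randomness. The agents have identities and a common slot clock, and they know $\mathcal G$ and all $\Lambda_{ij}$.

**Definition 2** (Optimal rate). With the infimum taken over protocols of $T$ slots, let

$$\mathrm{MSE}(T)\triangleq\inf\ \sup_{x\in[0,1]^N}\ \max_{i\in\mathcal V}\ \mathbb E[(\hat x_i-\bar x)^2],\qquad R\triangleq\liminf_{T\to\infty}\frac{-\ln\mathrm{MSE}(T)}{T}.$$

**Remark 1.** The protocol of [1] needs mainly local channel statistics, whereas ours uses the whole topology. Our lower bounds on the error also hold for less informed agents, and they allow shared randomness. Our construction uses only private randomness.

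### C. Communication Mechanism

A *step* is a pair $(\mathcal S,\mathcal L)$ of disjoint nonempty sets of agents. When it is executed, only $\mathcal S$ may transmit and only $\mathcal L$ listens. A *link* $(j,i)$, with $j\sim i$, is the step $(\{j\},\{i\})$. We call $j$ its sender and $i$ its receiver.

**Definition 3** (Compatibility and cost). Steps $(\mathcal S,\mathcal L)$ and $(\mathcal S',\mathcal L')$ are *compatible* if they share no agent and no edge joins $\mathcal S$ to $\mathcal L'$ or $\mathcal S'$ to $\mathcal L$. A *routine* is a protocol that follows a fixed finite sequence of steps. Its *cost* is the least number of classes of pairwise compatible steps into which the terms of the sequence can be partitioned.

The cost ignores the order of the steps, because many copies of a routine will be pipelined.

Fix a prime $Q\in(N^2,2N^2)$. In a *summing routine*, each agent starts with an element of $\mathbb F_Q$. For every input, all agents must output the sum with probability at least $1-N^{-4}$.

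### D. Consensus Protocol

The protocol adds digits of the states along a spanning tree of degree $\Delta$. Links that suffer little interference are scheduled in the usual way. When $n$ disjoint links interfere heavily, the interfering edges themselves are used. Together, $n$ listeners measure energy with relative error about $n^{-1/2}$, which is enough to count about $\sqrt n$ bits exactly.

The difficulty is that these measurements are scattered over the listeners. They are collected by the recursion

$$v_i(r+1)=\sum_jW_{ij}\big(v_j(r)-\tau_r\zeta_j(r)\big)+\varepsilon_i(r+1).\tag{2}$$

Here $v_j(r)$ is a residual, $W$ is a column-stochastic matrix applied over the air, and $\varepsilon_i$ is the channel error. The *token* $\zeta_j(r)$ equals $\operatorname{sgn}v_j(r)$ with probability $|v_j(r)|/\tau_r$ and equals zero otherwise.

Tokens are rare, so a sparse backbone can add them digitally. The terms sent over the air are conditionally independent with mean zero, so they nearly cancel at each listener. The bound on the residuals therefore halves in every round, however slowly $W$ mixes. Meanwhile, the sum of all residuals and token values changes only by the channel errors.

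## III. Convergence Analysis

Assumption 1 is in force throughout this section. The first lemma converts routines into rates.

**Lemma 1.**

a) If there is a summing routine of cost at most $\sigma$, then $\mathrm{MSE}(T)\le\exp(-T\ln N/(16\sigma))$ for all $T\ge4N\sigma^2$.

b) If the child-to-parent links of a rooted spanning tree split into $p$ classes of pairwise compatible links, then $R\ge c/(p\ln^2N)$.

*Proof:* See Appendix A.

For a set $\mathcal M$ of vertex-disjoint links, let $F(\mathcal M)$ be the bipartite graph formed by all edges of $\mathcal G$ between the senders and the receivers of $\mathcal M$. Put $K\triangleq128\ell$. The next lemma finds a nearly regular subgraph on which to run (2), together with a backbone $Z$.

**Lemma 2.** Let $\mathcal M$ consist of $n\ge1$ vertex-disjoint links. There are a subset $\mathcal M_0$ of at least $n/2$ links, an induced subgraph $F$ of $F_0\triangleq F(\mathcal M_0)$, and a set $Z$ of vertices of $F_0$ with the following properties. Write $KD$ for the maximum degree of $F_0$.

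a) $F$ has minimum degree at least $D$ and contains at least $2n/K$ senders.

b) The induced graph $F_0[Z]$ has maximum degree at most $81K^4+1$.

c) Each vertex of $F$ has a designated $F_0$-neighbor in $Z$, called its *anchor*. Adjacent vertices of $F$ have anchors in the same component of $F_0[Z]$.

*Proof:* See Appendix B.

**Lemma 3.** In Lemma 2, suppose that $D\ge K\ell^2\lceil\sqrt n\rceil$ and that each sender in $F$ holds an element of $\mathbb F_Q$. Then a routine of cost $O(\ell^{13}\sqrt n)$ gives the sum of these elements to all $N$ agents, except on a negligible event.

*Proof:* See Appendix C.

**Theorem 1.** For every connected graph and every $T\ge N^4$,

$$\mathrm{MSE}(T)\le\exp\left(-\frac{cT}{\sqrt{N\Delta}\,\ln^{13}N}\right).$$

*Proof:* See Appendix D.

**Remark 2.** The horizon need not be known. Restarting with horizons $1,2,4,\ldots$ loses a factor of at most four in the rate. By the Borel–Cantelli lemma, the estimates then converge almost surely to $\bar x$ itself.

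The next two theorems apply to all protocols. The first concerns bottlenecks and the second concerns interference.

**Theorem 2.** For every connected graph and every $T$,

$$\mathrm{MSE}(T)\ge\frac1{2\pi eN^2}\exp\left(-\frac{CT\ln N}{\Delta}\right).$$

*Proof:* See Appendix E.

**Theorem 3.** Let $A$ be a nonempty proper subset of $\mathcal V$. Let $M$ be the number of agents that have a neighbor in $A$. Let $\nu$ be the largest number of pairwise compatible links with senders in $A$. Then, for every $T$,

$$\mathrm{MSE}(T)\ge\frac1{2\pi eN^2}\exp\left(-\frac{CT\sqrt{M\nu}\,\ln^2N}{|A|}\right).$$

*Proof:* See Appendix F.

A collision-free schedule serves at most $\nu$ agents of $A$ per slot. Theorem 3 says that superposition can raise this number to about $\sqrt{M\nu}$ at best.

**Corollary 1.** Every connected graph satisfies

$$\frac{c}{\sqrt{N\Delta}\,\ln^{13}N}\le R\le\frac{C\ln N}{\Delta}.\tag{3}$$

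Every tree has $R=\tilde\Theta(1/\Delta)$. Every complete or complete bipartite graph has $R=\tilde\Theta(1/\sqrt{N\Delta})$. Thus both ends of (3) are attained, up to logarithmic factors, for every order of magnitude of $\Delta$.

*Proof:* See Appendix G.

One may hope to locate $R$ within (3) by examining the graph more closely. Say that an algorithm *approximates $R$ within a factor $f$* if, given a large connected graph, it returns $\hat R$ with $\hat R\le R\le f\hat R$.

**Theorem 4.** Let all link gains equal one.

a) $R$ can be approximated in polynomial time within a factor $O(\sqrt N\ln^{14}N)$.

b) Fix $\delta\in(0,1/2)$. Unless P = NP, no polynomial-time algorithm approximates $R$ within a factor $N^{1/2-\delta}$. This holds even for graphs whose degrees and nonzero Laplacian eigenvalues all lie in $[(1-\delta)N,N]$.

*Proof:* See Appendix H.

**Remark 3.** With equal gains and equal slot probabilities, the mean Laplacian of [1] is a multiple of the graph Laplacian. The graphs in Theorem 4 b) therefore look nearly alike to a spectral analysis, while their optimal rates differ by factors exceeding $N^{1/2-\delta}$.

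## IV. Extension to Link Failures

In [1], link failures are an impairment that the protocol must survive. A failed link also stops carrying interference, so failures can help an optimal protocol. The following theorem measures both effects in a complete network.

**Theorem 5.** Let $0\le g\le N/2-1$ be an integer. Remove from the complete graph a known set of edges, at most $g$ at each agent, and suppose that Assumption 1 holds.

a) For every such set,

$$\frac{c}{\sqrt N\ln^{13}N}\le R\le\frac{C(g+\sqrt N)\ln^2N}{N}.$$

b) The upper bound also holds if the removed set changes from slot to slot in any predetermined way.

c) There is a fixed such set for which $R\ge c(g+\sqrt N)/(N\ln^{13}N)$.

*Proof:* See Appendix I.

**Remark 4.** The intact network has $R=\tilde\Theta(N^{-1/2})$. Up to logarithmic factors, fixed and known failures in this range never slow it down, and $\sqrt N$ failures per agent do not speed it up. With $g=\lfloor N/\ln N\rfloor$, removing a vanishing fraction of the links can raise the rate to $\tilde\Theta(1)$.

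## V. Conclusion

On a known graph with link gains in a fixed range, the optimal rate of non-coherent over-the-air consensus lies between $1/\sqrt{N\Delta}$ and $1/\Delta$, up to logarithmic factors. Both ends occur, and the resulting approximation exponent $1/2$ is optimal unless P = NP.

These are scaling results. The logarithmic factors have not been optimized, and the protocol is not meant to be practical at moderate $N$. The bounds also leave the rate undetermined for particular families, such as random regular graphs of degree $\sqrt N$.

## Appendix A: Proof of Lemma 1

A unit exponential variable satisfies $\mathbb Ee^{s(E-1)}=e^{-s}/(1-s)\le e^{s^2}$ for $|s|\le1/2$. For independent copies and coefficients $|b_k|\le b$, Chernoff's method therefore gives

$$\mathbb P\left(\Big|\sum_{k=1}^Jb_k(E_k-1)\Big|>u\right)\le2\exp\left(-\frac{u^2}{4Jb^2}\right),\qquad0\le u\le Jb.\tag{4}$$

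We first describe two digital operations that are also used later.

*Beeps.* Repeat a step $\ell^2$ times, with each transmitter using a bit as its power. Each listener compares its average received energy with $1+1/(2\gamma)$. In (1), $S_i=1$ if no neighbor sends a one, and $S_i\ge1+1/\gamma$ otherwise. An error requires the average of the exponentials to deviate from one by at least $1/(2\gamma+2)$. By (4), each listener learns the OR of its transmitting neighbors' bits, except on a negligible event. In particular, a link carries $O(\ell)$ bits in $O(\ell^3)$ steps.

*Broadcasts.* Let $V_h$ be the set of agents at distance $h$ from a given agent. A bit is passed outward by beeps on the steps $(V_h,V_{h+1})$. Steps whose indices differ by a nonzero multiple of three are compatible. Hence any agent can give $O(\ell)$ bits to all agents at cost $O(\ell^3)$.

a) Truncate each state to $B$ digits in base $N$, with error at most $N^{-B}$. Regard the digits as a vector in $\mathbb F_Q^B$. Since $Q>N^2$, the sum of these vectors determines the integer sum of the digits in each position. It thus determines $\bar x$ within $N^{-B}$.

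There is a linear code over $\mathbb F_Q$ with dimension $B$, length $4B$, and minimum distance greater than $2B$. Indeed, under a uniformly random generator matrix, the expected number of nonzero messages with codeword weight at most $2B$ is at most

$$Q^B\cdot2^{4B}Q^{2B}\cdot Q^{-4B}=(16/Q)^B<1.$$

All agents encode their digits with this code and run one copy of the summing routine for each of the $4B$ coordinates.

The copies are pipelined in frames that have one slot for each class of steps. In frame $f$, step $s$ is executed for copy $f-s+1$, if that copy exists. By compatibility, each listener hears only the transmitters of its own step. Different copies use different variables in (1) and separate private randomness, so they are independent given the inputs. A class has at most $N$ steps, so the routine has at most $N\sigma$ steps. The total time is at most $\sigma(4B+N\sigma)$.

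The sum of the codewords is the codeword of the sum. All agents decode it correctly unless more than $B$ copies fail, which has probability at most $2^{4B}N^{-4B}\le N^{-2B}$. With the estimates clipped to $[0,1]$, the mean square error is at most $2N^{-2B}\le N^{-B}$. For $T\ge4N\sigma^2$, the choice $B=\lfloor T/(8\sigma)\rfloor\ge T/(16\sigma)$ fits into $T$ slots.

b) Pass partial sums from the leaves to the root by beeps, and broadcast the result. This is a summing routine of cost $O(p\ell^3)$, so a) applies. ∎

## Appendix B: Proof of Lemma 2

*Regularization.* Let $\mu$ be the number of edges in the bipartite graph of the current set of links. Delete every link that has an end of degree greater than $8\ell\mu/n$. The degrees add up to $2\mu$, so fewer than $n/(4\ell)$ links are deleted. Stop if at least $\mu/2$ edges remain, and repeat otherwise.

The process stops within $\ell$ passes. If it did not, at least $3n/4$ links would remain after $\ell$ passes, but fewer than $n^22^{-\ell}\le n/2$ edges would remain. This is impossible, since each link is an edge.

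Let $\mathcal M_0$ be the final set of links. Then $|\mathcal M_0|\ge n/2$ and $F_0$ has at most $2n$ vertices. Its number of edges $\mu_0$ satisfies $KD\le16\ell\mu_0/n$, that is,

$$\mu_0\ge8nD.\tag{5}$$

For the rest of this proof, adjacency refers to $F_0$.

*The backbone.* Put $\theta\triangleq9K^2$ and start with $Z=\emptyset$. A vertex is *covered* if it has a neighbor in $Z$. A vertex of $Z$ is *heavy* if it has at least $\theta^2$ neighbors in $Z$. A vertex is *blocked* if it has at least $\theta$ neighbors in $Z$ or has a heavy neighbor. Apply the following moves for as long as either is possible.

1. If an unblocked vertex has at least $D$ uncovered neighbors, add it to $Z$.
2. Suppose that $u$ and $v$ are adjacent and unblocked, and that they have respective neighbors $z,z'\in Z$ in different components of $F_0[Z]$. Add $u$ and $v$ to $Z$.

Move 1 covers at least $D$ new vertices, so it occurs at most $2n/D$ times. It creates at most one component of $F_0[Z]$, while Move 2 reduces the number of components. Hence the process ends with $|Z|\le6n/D$.

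A vertex has at most $\theta$ neighbors in $Z$ just after the move that inserts it. It gains at most two in each later move, and none once it is heavy. Thus $F_0[Z]$ has maximum degree at most $\theta^2+1$, which proves b).

The same observation shows that $F_0[Z]$ has at most $\theta|Z|$ edges. It therefore has at most $2|Z|/\theta$ heavy vertices. The number of blocked vertices is at most

$$\frac{|Z|KD}{\theta}+\frac{2|Z|}{\theta}KD\le\frac{18nK}{\theta}=\frac{2n}{K}.$$

*The subgraph $F$.* Make three deletions from $F_0$.

- Delete the blocked vertices. This removes at most $(2n/K)KD=2nD$ edges.
- Delete the uncovered vertices. Move 1 is impossible, so each unblocked vertex has fewer than $D$ uncovered neighbors. This removes at most $2nD$ further edges.
- Repeatedly delete a vertex of degree less than $D$. This removes at most $2nD$ further edges.

Let $F$ be what remains. By (5), it has at least $2nD$ edges. Each edge contains a sender, and each sender has degree at most $KD$. This proves a).

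Every vertex of $F$ is covered, so we may choose any of its neighbors in $Z$ as its anchor. The anchor need not belong to $F$. Since all vertices of $F$ are unblocked and Move 2 is impossible, c) holds. ∎

## Appendix C: Proof of Lemma 3

Put

$$q\triangleq\lceil\sqrt n\rceil,\qquad m\triangleq K\ell^2,\qquad L\triangleq\ell^8,\qquad\rho_r\triangleq\frac{4\gamma^2K}{q}2^{-r},\qquad\tau_r\triangleq\frac{D}{m}\rho_r.$$

The hypothesis reads $D\ge mq$. In particular, $\tau_r\ge\rho_r$.

A *piece* is the set of vertices of $F$ anchored in one component of $F_0[Z]$, provided that this set is nonempty. Choose a vertex of that component as the *head* of the piece. By Lemma 2, each piece is a union of components of $F$, so it has at least $D$ vertices. There are at most $2n/D\le2q$ pieces.

Until the final broadcasts, every step has its transmitters on one side of $F_0$ and its listeners on the other. Edges of $\mathcal G$ outside $F_0$ therefore play no role.

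### 1) Applying $W$ over the air

For a vertex $j$ of $F$, let $d_j$ be the sum of $\Lambda_{ij}$ over its neighbors $i$ in $F$. Then $d_j\ge D/\gamma$. Set $W_{ij}=\Lambda_{ij}/d_j$ on the edges of $F$, and $W_{ij}=0$ elsewhere. Thus

$$\sum_iW_{ij}=1,\qquad0\le W_{ij}\le\gamma^2/D.\tag{6}$$

Suppose that the vertices hold numbers $a_j$ with a known bound $|a_j|\le a$. Let $a_j^+$ and $a_j^-$ be the positive and negative parts. Each side of $F$ in turn transmits for $L$ slots with powers $Da_j^+/(\gamma ad_j)$, and then for $L$ slots with powers $Da_j^-/(\gamma ad_j)$. These powers are at most one.

Listener $i$ multiplies the difference of its two average energies by $\gamma a/D$. By (1), it obtains $\sum_jW_{ij}a_j+\varepsilon_i$. Given the $a_j$, the error $\varepsilon_i$ is a combination of $2L$ independent centered exponentials. Their coefficients are at most $\beta/L$ in absolute value, where

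$$\beta\triangleq\frac{\gamma a}{D}+\max_i\sum_jW_{ij}|a_j|.$$

By (4), for any fixed set $\Pi$ of vertices, and except on a negligible event,

$$\Big|\sum_{i\in\Pi}\varepsilon_i\Big|\le\ell\beta\sqrt{2|\Pi|/L}=\frac{\beta\sqrt{2|\Pi|}}{\ell^3}.\tag{7}$$

We apply (7) to single vertices and to pieces.

### 2) Counting the bits of one group

Partition the senders of $F$ into $q$ groups so that no vertex of $F$ has more than $2KD/q$ neighbors in any group. Since $KD/q\ge\ell^2$, a uniformly random partition has this property except on a negligible event, by the Chernoff bound. Fix one such partition.

Let the members of a group $U$ hold bits $b_j$. Apply $W$ with $a=1$, taking $a_j=b_j$ on $U$ and $a_j=0$ elsewhere. Call the results $v_i(0)$ and the errors $\varepsilon_i(0)$. By (6),

$$\sum_jW_{ij}|a_j|\le2\gamma^2K/q=\rho_0/2,$$

and $\gamma/D\le\rho_0/2$. Hence $\beta\le\rho_0$, and (7) gives $|v_i(0)|\le\rho_0$.

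Now run (2) for $r=0,\ldots,2\ell-1$, with independently drawn tokens, $a_j=v_j(r)-\tau_r\zeta_j(r)$, and $a=\tau_r$. To define the routine in all cases, clip $v_j(r)$ to $[-\rho_r,\rho_r]$. We show by induction that clipping occurs only on a negligible event.

Condition on the past, and suppose that $|v_j(r)|\le\rho_r$ for all $j$. Each token is nonzero with probability at most $m/D$. By the Chernoff bound, except on a negligible event,

$$\text{each vertex of }F_0\text{ has at most }2Km\text{ neighbors with a nonzero token.}\tag{8}$$

The $a_j$ are independent and centered, with $|a_j|\le\tau_r$ and variance at most $\tau_r\rho_r$. For fixed $i$, the terms $W_{ij}a_j$ are therefore bounded by $\gamma^2\rho_r/m$. Their total variance is at most

$$KD\cdot\frac{\gamma^4}{D^2}\cdot\tau_r\rho_r=\frac{\gamma^4\rho_r^2}{\ell^2}.$$

Bernstein's inequality gives $|\sum_jW_{ij}a_j|\le\rho_r/4$, except on a negligible event. Under (8), we also have

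$$\beta\le\frac{\gamma\rho_r}{m}+\frac{\gamma^2}{D}\big(KD\rho_r+2Km\tau_r\big)\le4\gamma^2K\rho_r.\tag{9}$$

So (7) gives $|\varepsilon_i(r+1)|=O(\rho_r/\ell^2)\le\rho_r/4$. Hence $|v_i(r+1)|\le\rho_r/2=\rho_{r+1}$, which completes the induction.

No edge of $F$ leaves a piece $\Pi$. Summing (2) over $\Pi$ and over the rounds, and using (6), gives

$$\sum_{r=0}^{2\ell-1}\tau_r\sum_{j\in\Pi}\zeta_j(r)=\sum_{j\in\Pi\cap U}b_j+\sum_{r=0}^{2\ell}\sum_{i\in\Pi}\varepsilon_i(r)-\sum_{i\in\Pi}v_i(2\ell).\tag{10}$$

Since $|\Pi|\le2q^2$, the bounds (7) and (9) show that the channel errors in (10) add up to $O(K^2/\ell^3)=O(1/\ell)$. The last sum is at most $N\rho_02^{-2\ell}=O(\ell/N)$ in absolute value. For large $N$, rounding the left side of (10) to the nearest integer therefore gives exactly $\sum_{j\in\Pi\cap U}b_j$.

### 3) Collecting the tokens

Put $d\triangleq2Km=O(\ell^4)$. We use a superimposed code [16]: a family of $2N$ binary words, none of which is covered by the OR of $d$ others. Such a family exists with length $O(d^2\ell)$. Indeed, let the entries be independent and equal to one with probability $1/(d+1)$. Each position then separates a given word from $d$ given others with probability at least $1/(e(d+1))$. A union bound over the $(2N)^{d+1}$ choices finishes the argument.

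Assign a word to each pair of an agent and a sign. In each round, and for each side in turn, the vertices of $F$ with nonzero tokens beep their words while the anchors on the other side listen. Under (8), each anchor recovers the identities and tokens of these neighbors by listing the words covered by the OR it receives. Over all rounds this takes $O(\ell\cdot d^2\ell\cdot\ell^2)=O(\ell^{12})$ steps.

Each anchor adds $2^{2\ell-r}\zeta_j(r)$ over all rounds and all vertices anchored at it. These integers are then added along a spanning tree of each component of $F_0[Z]$, toward the head. All partial sums have $O(\ell)$ bits.

Two of these tree links with senders on the same side are incompatible only if the sender of one is adjacent in $F_0[Z]$ to the receiver of the other. By Lemma 2 b), each link has $O(K^8)$ such conflicts. Greedy coloring shows that this stage has cost $O(K^8\ell^3)=O(\ell^{11})$. Multiplying its total by $\tau_02^{-2\ell}$, each head obtains the left side of (10).

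### 4) Total cost

Counting one group has cost $O(\ell L+\ell^{12})=O(\ell^{12})$. Do this for each of the $q$ groups and each of the $O(\ell)$ binary digits of the senders' elements. Each head then knows the sum over its piece in $\mathbb F_Q$.

The heads broadcast these sums at total cost $O(q\ell^3)$, and every agent adds them. The whole routine has cost $O(\ell^{13}\sqrt n)$, and only $N^{O(1)}$ negligible events have been excluded. ∎

## Appendix D: Proof of Theorem 1

Root a spanning tree of maximum degree $\Delta$, and direct its edges toward the root. A tree has a proper edge coloring with $\Delta$ colors. The links thus split into sets of vertex-disjoint links, of sizes $n_1,\ldots,n_\Delta$ with sum $N-1$.

Process each set as follows. While $n\ge1$ of its links remain, apply Lemma 2 to them.

- If $D<K\ell^2\lceil\sqrt n\rceil$, call the links of $\mathcal M_0$ *direct* and remove them. Each is incompatible with at most $2KD$ others in $\mathcal M_0$, so they split into $O(\ell^4\sqrt n)$ compatible classes. Sending a field element over each of them has total cost $O(\ell^7\sqrt n)$.
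- Otherwise, call the set of senders in $F$ an *array* and remove their links. Lemma 3 sums the array at cost $O(\ell^{13}\sqrt n)$.

Each iteration removes at least a fraction $2/K$ of the remaining links, so it multiplies $\sqrt n$ by at most $1-1/K$. By the Cauchy–Schwarz inequality, the costs add up to

$$O\Big(K\ell^{13}\sum_{k=1}^{\Delta}\sqrt{n_k}\Big)=O\big(\ell^{14}\sqrt{N\Delta}\big).$$

The direct links form a forest whose roots are the original root and the members of the arrays. The summing routine first adds the inputs along this forest. It then applies Lemma 3 to each array, using the partial sums held by its members. Finally, the original root broadcasts its own partial sum.

Every input is counted exactly once, and failure is negligible. We have a summing routine of cost at most $\sigma=C\ell^{14}\sqrt{N\Delta}$. Since $4N\sigma^2\le N^4$ for large $N$, Lemma 1 a) completes the proof. ∎

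## Appendix E: Proof of Theorem 2

Two lemmas are needed here and in Appendix F. Information is measured in nats, and $x_{-j}$ denotes all states except $x_j$.

**Lemma 4.** Let the states $x_j$, $j\in A$, be independent and uniform on $[0,1]$, and let all other states be zero. Suppose that some agent's estimate $\hat x$ is a function of $(\omega,Y)$, where $\omega$ is independent of the states. Put $I_j\triangleq I(x_j;Y\mid x_{-j},\omega)$. Then

$$\mathbb E[(\hat x-\bar x)^2]\ge\frac1{2\pi eN^2}\exp\Big(-\frac2{|A|}\sum_{j\in A}I_j\Big).$$

*Proof:* The quantity $N\hat x-\sum_{l\ne j}x_l$ estimates $x_j$ from $(x_{-j},\omega,Y)$ with error $N(\hat x-\bar x)$. The conditional differential entropy of $x_j$ is $-I_j$. Since the Gaussian law maximizes entropy for a given second moment, the mean square error of this estimate is at least $e^{-2I_j}/(2\pi e)$. Choose the $j$ with the smallest $I_j$. ∎

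**Lemma 5.** Let $P\in[0,1]$ be random. For at most $N$ indices $i$, let $b_i\ge1$ and $0\le a_i\le\gamma N$ be constants. Given $P$, let the $Y_i$ be independent exponential variables with means $b_i+a_iP$. Put $u_i\triangleq a_iP/(b_i+a_iP)$. Then

$$I(P;Y)\le C\ln N\cdot\mathbb E\min\Big\{1,\sum_iu_i^2\Big\}+\frac2N.$$

*Proof:* Let $f_p$ be the law of $Y$ given $P=p$. Put $J=\lceil\gamma N^2\rceil$ and

$$\bar f\triangleq\Big(1-\frac1N\Big)f_0+\frac1{NJ}\sum_{k=0}^{J-1}f_{k/J}.$$

Then $I(P;Y)\le\mathbb E\,\mathrm{KL}(f_P\Vert\bar f)$. For $z\ge0$, the divergence of an exponential law of mean $(1+z)S$ from one of mean $S$ is $z-\ln(1+z)\le z^2/2$.

Compare $P$ with a grid point $k/J\in[P-1/J,P]$. Each coordinate has $z\le1/N$, so $\mathrm{KL}(f_P\Vert\bar f)\le\ln(NJ)+1$. This suffices when $\sum_iu_i^2>1/4$.

Otherwise, compare $P$ with zero. Coordinate $i$ has $z=u_i/(1-u_i)\le2u_i$, so $\mathrm{KL}(f_P\Vert\bar f)\le2\sum_iu_i^2+2/N$. ∎

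*Proof of the theorem.* Win's theorem [17] states the following for $k\ge3$. If deleting any set $X$ of vertices from a connected graph leaves at most $(k-2)|X|+2$ components, then the graph has a spanning tree of maximum degree at most $k$.

If $\Delta\ge4$, take $k=\Delta-1$. We obtain a nonempty $X$ such that $\mathcal G-X$ has more than $(\Delta-3)|X|\ge\Delta|X|/4$ components. If $\Delta\le3$, any one-element set $X$ leaves at least $\Delta|X|/4$ components.

Let $A$ contain one agent from each component, and draw the states as in Lemma 4. Let $\omega$ consist of the protocol's randomness, all phases, and the variables $E_i(t)$ with $i\notin X$. Let $Y$ consist of the energies $Y_i(t)=S_i(t)E_i(t)$ for $i\in X$ and $t\le T$, whether or not $i$ listens. The estimate of any agent in $X$ is a function of $(\omega,Y)$.

By induction on $t$, the powers used in $X$ in slot $t$ are functions of $\omega$ and the past of $Y$. The powers used in the component of $j\in A$ are functions of these and of $x_j$, because no edge joins two components.

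Let $u_{ij}(t)$ be the fraction of $S_i(t)$ contributed by the component of $j$. This contribution is at most $\gamma N$, and $\sum_{j\in A}u_{ij}(t)\le1$. Condition on $x_{-j}$, $\omega$, and the past of $Y$. The energies in slot $t$ are then independent given $x_j$, so their joint information about $x_j$ is at most the sum of their individual informations. Apply Lemma 5 to each receiver separately and use the chain rule. This gives

$$\sum_{j\in A}I_j\le\sum_{t=1}^T\sum_{i\in X}\sum_{j\in A}\Big(C\ln N\cdot\mathbb E[u_{ij}(t)^2]+\frac2N\Big)\le T|X|(C\ln N+2).$$

Since $|A|\ge\Delta|X|/4$, Lemma 4 completes the proof. ∎

## Appendix F: Proof of Theorem 3

For $U\subseteq A$, let $k_i(U)$ be the number of neighbors of agent $i$ in $U$. Define

$$\kappa\triangleq\max_{U\subseteq A}\ \sum_{j\in U}\min\Big\{1,\sum_{i\sim j}k_i(U)^{-2}\Big\}.\tag{11}$$

A one-element set shows that $\kappa\ge1$. We first prove

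$$\mathrm{MSE}(T)\ge\frac1{2\pi eN^2}\exp\Big(-\frac{CT\kappa\ln^2N}{|A|}\Big).\tag{12}$$

Draw the states as in Lemma 4, and consider the estimate of an agent outside $A$. Let $\omega$ consist of the protocol's randomness and all phases. Let $Y$ consist of the energies $S_i(t)E_i(t)$ of all agents in all slots. Each $P_j(t)$ is a function of $x_j$, $\omega$, and the past of $Y$. With $u_{ij}(t)\triangleq\Lambda_{ij}P_j(t)/S_i(t)$, Lemma 5 and the chain rule give

$$\sum_{j\in A}I_j\le2T+C\ln N\sum_{t=1}^T\mathbb E\sum_{j\in A}\min\Big\{1,\sum_{i\sim j}u_{ij}(t)^2\Big\}.$$

Fix a slot and a realization of the powers. Agents with $P_j\le2^{-\ell}$ have $u_{ij}\le\gamma/N$, so together they contribute at most $\gamma^2$ to the inner sum.

Split the other agents of $A$ into the $\ell$ classes $\{j:2^{-s}<P_j\le2^{1-s}\}$. If $j$ lies in a class $U$ and $i\sim j$, then $u_{ij}\le2\gamma^2/k_i(U)$. Each class therefore contributes at most $4\gamma^4\kappa$. Hence $\sum_jI_j\le CT\kappa\ln^2N$, and Lemma 4 gives (12).

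It remains to show that $\kappa\le4\sqrt{M\nu}$. Compatible links have distinct receivers, so $k\triangleq\sqrt{M/\nu}\ge1$. Fix $U\subseteq A$. Let $U'$ be the set of those $j\in U$ that have a neighbor $i(j)$ with $k_{i(j)}(U)\le k$.

For distinct $j,j'\in U'$, draw an arc from $j$ to $j'$ if $j'\sim i(j)$ or $j'=i(j)$. Every out-degree is at most $k$, since $j$ is itself one of the neighbors of $i(j)$ in $U$. By Turán's theorem, some set of at least $|U'|/(2k+1)$ vertices spans no arc. The links $(j,i(j))$ of this set are pairwise compatible. Thus $|U'|\le(2k+1)\nu\le3k\nu$.

The members of $U\setminus U'$ contribute to (11) at most

$$\sum_{i:\,k_i(U)>k}k_i(U)\cdot k_i(U)^{-2}\le M/k.$$

Therefore $\kappa\le3k\nu+M/k=4\sqrt{M\nu}$. ∎

## Appendix G: Proof of Corollary 1

The bounds (3) follow from Theorems 1 and 2.

Suppose that $\mathcal G$ is a tree, and root it. Label each child-to-parent link by the depth of its sender modulo three and by the sender's index among its siblings. If another sender equals or is adjacent to the receiver of a link, then it is the parent, the grandparent, or a sibling of that link's sender. In each case its label differs. There are thus at most $3\Delta$ compatible classes, and Lemma 1 b) gives $R\ge c/(\Delta\ln^2N)$.

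For the complete graph, $\Delta=2$. Take $A$ to be all agents but one. Then $M=N$ and $\nu=1$, so Theorem 3 gives $R=\tilde O(N^{-1/2})$.

For a complete bipartite graph with $M\le N/2$ agents on its smaller side, take $A$ to be the other side. Again $\nu=1$, so $R=\tilde O(\sqrt M/N)$. Every edge meets the smaller side, so $\Delta\ge(N-1)/M$. Conversely, join the smaller side into a path through $M-1$ agents of the other side, and attach the remaining agents evenly. This gives $\Delta\le2+\lceil N/M\rceil$. Hence $\Delta=\Theta(N/M)$ and $R=\tilde O(1/\sqrt{N\Delta})$. ∎

## Appendix H: Proof of Theorem 4

a) The algorithm of Fürer and Raghavachari [18] finds in polynomial time a spanning tree of maximum degree $\hat\Delta\le\Delta+1$. Return $\hat R=c/(\sqrt{N\hat\Delta}\,\ln^{13}N)$ and apply (3).

b) Zuckerman [19] proved that, for every fixed $\eta>0$, it is NP-hard to approximate the chromatic number of an $n$-vertex graph within a factor $n^{1-\eta}$. Put $k=\lceil8/\delta\rceil$. Let $H$ be a graph with $n$ vertices and chromatic number $\chi$. We may assume that $n$ is large in terms of $k$.

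*Construction.* A *block* has two agents $a_u$ and $b_u$ for each $u\in V(H)^k$. Join $a_u$ to $b_v$ if $u=v$, or if $u_s$ and $v_s$ are adjacent in $H$ for some coordinate $s$. Also join the agents $b_u$ into a path, in any order.

Let $\mathcal G$ consist of $n$ blocks, together with all edges between different blocks. It has $N=2n^{k+1}$ agents and can be built in polynomial time.

Every degree is at least $N-N/n$. The components of the complement of $\mathcal G$ have at most $N/n$ vertices, so the Laplacian eigenvalues of the complement are at most $N/n$. On the vectors orthogonal to $\mathbf 1$, the two Laplacians add up to $N$ times the identity. Hence all nonzero Laplacian eigenvalues of $\mathcal G$ lie in $[N-N/n,N]$.

*The case $\chi\le n^{1/k}$.* Fix an optimal coloring of $H$, and label $u$ by the colors of its $k$ coordinates. There are at most $n$ labels. Within a block, the links $(a_u,b_u)$ with the same label are pairwise compatible.

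Concatenate the paths of the blocks and direct them toward one end. Together with the links $(a_u,b_u)$, this gives a rooted spanning tree. Each block needs at most $n$ classes for the links $(a_u,b_u)$, three for its path, and one for the link to the next block. Lemma 1 b) with $p\le n(n+4)$ gives

$$R\ge n^{-3}.\tag{13}$$

*The case $\chi\ge n^{1-1/k}$.* Repeatedly remove from $H$ an independent set of size at least $2n^{1/k}$. There are at most $n^{1-1/k}/2$ removals, and each removed set can be given one color. The remaining set $U$ therefore has at least $n^{1-1/k}/2$ vertices. Its independent subsets have fewer than $2n^{1/k}$ vertices.

Let $A=\{a_u:u\in U^k\}$ in the first block. Then $|A|\ge2^{-k}n^{k-1}$. Consider two or more pairwise compatible links with senders in $A$. Their receivers lie in the first block, because an agent of another block is adjacent to all of $A$. We count two kinds of links.

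- For the links of the form $(a_u,b_u)$, the values of $u_s$ form an independent subset of $U$ for each $s$. There are at most $(2n^{1/k})^k=2^kn$ such links.
- For a link $(a_u,b_v)$ with $u\ne v$, choose $s$ such that $u_s$ and $v_s$ are adjacent, and label the link by $(s,u_s)$. Another link with the same label would have its sender adjacent to $b_v$. There are at most $kn$ such links.

Thus $\nu\le(2^k+k)n$. Theorem 3 with $M\le N$ gives

$$R\le\frac{C\sqrt{2(2^k+k)n^{k+2}}\,\ln^2N}{2^{-k}n^{k-1}}\le n^{3-k/2}.\tag{14}$$

*Reduction.* Suppose that $\hat R$ approximates $R$ within a factor $N^{1/2-\delta}$. Since $\delta(k+1)>8$, this factor is less than $n^{k/2-6}$.

If $\hat R>n^{3-k/2}$, then (14) fails, so $\chi<n^{1-1/k}$. Output $n^{1-1/k}$. Otherwise $R<n^{-3}$, so (13) fails and $\chi>n^{1/k}$. Output $n$. In both cases the output lies between $\chi$ and $n^{1-1/k}\chi$. By [19], a polynomial-time algorithm for $\hat R$ would imply P = NP. ∎

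## Appendix I: Proof of Theorem 5

a) Every degree is at least $N-1-g\ge N/2$. By Dirac's theorem [20], such a graph has a Hamiltonian cycle. Hence $\Delta=2$, and Theorem 1 gives the lower bound.

For the upper bound, let $A$ be all agents but one, and consider $U\subseteq A$ in (11). The sum there is always at most $|U|$. If $|U|\ge2g+2$, then $k_i(U)\ge|U|-g-1\ge|U|/2$ for every $i$. In that case the sum is also at most $\sum_i1/k_i(U)\le2N/|U|$. Therefore

$$\kappa\le\max\{2g+2,\sqrt{2N}\},$$

and (12) gives the claim.

b) The proof of (12) bounds each slot separately, using only the graph of that slot. The same bound on $\kappa$ holds in every slot.

c) Split the agents into $\lceil N/(g+1)\rceil$ blocks of size at most $g+1$. Inside each block, remove all edges except those of a path through the block. Each agent loses at most $g$ edges.

Concatenate these paths into a directed Hamiltonian path. The links inside a block split into three compatible classes, according to their positions modulo three. Each link between blocks takes one more class. Lemma 1 b) with $p\le4\lceil N/(g+1)\rceil$ gives $R\ge c(g+1)/(N\ln^2N)$. Combining this with the lower bound in a) completes the proof. ∎
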